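# Byzantine-Robust Federated Learning: The Price of Client Subsampling against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-robust federated learning with client subsampling rely on the adversary choosing its clients before the server draws its sample. We remove this premise. Besides controlling a fraction $\beta$ of the clients, our adversary may take over a fraction $\alpha$ of all reports after seeing the samples, so it can capture whole rounds. For smooth non-convex losses, $K$ local gradient evaluations per round and $\alpha\le c/\log^3(2K)$, we determine the error it causes up to a constant factor:
$$(\beta+\alpha)\Big(\zeta^2+\frac{\sigma^2}{K}\Big)+\frac{\alpha^2L\Delta}{K^2}.$$
Here $\zeta^2$ is the heterogeneity, $\sigma^2$ the gradient noise, $L$ the smoothness and $\Delta$ the initial suboptimality. Our algorithm attains this error plus the usual vanishing terms, and no gradient-based protocol avoids it. The last term is a new kind of error floor, present even when all clients are identical and their gradients are exact. Local SGD with the usual small step-size does not reduce it, whereas spending the same local work on auditing past gradients divides it by $K^2$. The term disappears when clients also report loss values.

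## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with a large population of clients (McMahan et al., 2017). In each round it contacts a small random sample of them, and each sampled client does some local computation before replying. Some clients may be *Byzantine* and reply arbitrarily. The standard remedy is a robust aggregation rule (Blanchard et al., 2017), which works while most of the replies are honest.

Allouah et al. (2024) analyzed this remedy together with client subsampling and local steps. They showed that a sample size logarithmic in the number of rounds keeps an honest majority in every round, and that the benefit of a larger sample soon saturates. They also showed that local steps reduce the error caused by Byzantine clients.

These conclusions need the Byzantine set to be independent of the sample. An attacker who observes which devices are contacted can compromise exactly those, and the smaller the sample, the cheaper a round is to capture. One captured round voids the guarantee of their algorithm, $\mathsf{FedRo}$. We ask what subsampling costs against such an attacker, and how much of that cost local computation can recover.

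**Key results.** There are $n$ clients and $T$ rounds. Each round has $\hat n$ sampled clients, who compute $K$ stochastic gradients each. The adversary controls up to $b$ clients, chosen before the sample is drawn. It can also *hijack* a total of $a$ reports after seeing the samples. Write
$$\beta=\frac bn,\qquad \alpha=\frac a{\hat nT},\qquad \nu^2=\zeta^2+\frac{\sigma^2}K .$$
For $\alpha\le c/\log^3(2K)$, our algorithm $\mathsf{FedAudit}$ finds a point with squared gradient norm at most
$$\varepsilon\in\mathcal O\left(\frac{L\Delta}{T}\Big(1+\frac{\ln T}{\hat n}\Big)+\sqrt{\frac{L\Delta\,\nu^2}{\hat nT}}+(\beta+\alpha)\nu^2+\frac{\alpha^2L\Delta}{K^2}\right).\tag{1}$$
For $\hat n\ge\ln T$, the first two terms are the standard adversary-free rate. We prove that the last two are unavoidable for every protocol that accesses the losses through gradients, whatever its messages, memory or local update rule. The two bounds match without logarithmic factors.

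The last term comes from bursts. During consecutive captured rounds, the adversary can lead the model up a narrow, steep rise of the loss while reporting a gentle descent. Gradients computed at the top show no trace of this. The server has to look back, and local computation lets it check $K$ earlier points per report.

One consequence concerns the sample size. If $b$ clients can be corrupted adaptively, the rate $L\Delta/T$ requires $\hat n\in\Omega\big(b/(K\sqrt T)\big)$, even without noise or heterogeneity. A logarithmic sample no longer suffices. We also show that the last term of (1) can be removed if clients report differences of loss values.

**Comparison with prior work.** With $a=0$, (1) recovers the leading terms of Allouah et al. (2024), apart from their finite-population factor. Data and Diggavi (2021) assume that every sample is mostly honest. Malinovsky et al. (2024) and Otsuka et al. (2025) tolerate rounds with a Byzantine majority, but those rounds arise by chance from a fixed Byzantine set. For such a fixed set, Otsuka et al. also remove the term $\beta\sigma^2$ when clients return many times. Dorfman et al. (2024) let Byzantine identities change but keep an honest majority at all times. Gaucher et al. (2026) reduce robust learning to gradient errors that are bounded in every round. Chang et al. (2022) and Gösgens and Van Parys (2025) study adversarially corrupted gradients for Polyak–Łojasiewicz and non-smooth convex functions, respectively. To our knowledge, neither the last term of (1) nor a method attaining it was known.

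We build on several existing ideas:

- the metric median (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016);
- centered clipping (Karimireddy et al., 2021);
- normalized gradient steps (Cutkosky and Mehta, 2020);
- checking and rewinding nested blocks, from interactive coding (Schulman, 1992).

The new part of the algorithm is an audit that works with noisy gradients only and has constant overhead. Our hard function adapts the hidden-bump construction of Chewi et al. (2023), who study query complexity without faults. The lower bounds involving $\beta$ follow Karimireddy et al. (2021; 2022).

**Paper outline.** Section 2 states the problem and Section 3 presents $\mathsf{FedAudit}$. Section 4 gives the upper and lower bounds, and Section 5 draws their consequences for $\hat n$ and $K$. All proofs are in the appendix.

## 2 Problem Statement

Client $i\in[n]$ has a data distribution $\mathcal D_i$ and a loss $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f(x,\xi)$ on $\mathbb R^d$, with $f(\cdot,\xi)$ differentiable. The objective is $F=\frac1n\sum_if_i$. The initial model satisfies $F(x_0)-\inf F\le\Delta$.

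A *gradient-based protocol* runs in rounds. In each round, $\hat n$ clients are sampled uniformly without replacement and receive arbitrary messages from the server. Each evaluates $\nabla f(x,\xi)$ at most $K$ times, at points it may choose adaptively and with a fresh $\xi\sim\mathcal D_i$ each time. It then returns an arbitrary *report*. All parties may randomize and keep state.

**The adversary.** It knows the losses and the entire past, and it acts twice in round $t$.

1. Before the sample and the data are drawn, it selects a set $\mathcal B_t$ of at most $b$ clients.
2. After seeing the sample and the honest computations, it may hijack further sampled clients for this round. It performs at most $a$ hijacks in total.

It controls the reports and the memory of the hijacked clients and of those in $\mathcal B_t$.

Two special cases are of interest.

- *Static corruption*, the model of Allouah et al. (2024), has $a=0$ and a fixed $\mathcal B_t$. Assigning the honest average loss to each Byzantine client makes $F$ their objective.
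- *Adaptive corruption* lets the adversary permanently corrupt up to $b$ clients at moments of its choice. It is covered by $a=b$, with $\mathcal B_t$ the set corrupted before round $t$. Replacing $F$ by the average over the never-corrupted clients changes gradients by at most $\zeta\sqrt{b/(n-b)}$, which (1) absorbs.

**Definition 1 (Resilience).** A protocol is *$(n,b,a,\varepsilon)$-resilient* if, for every such adversary and all losses satisfying the assumptions below, its output $\hat x$ satisfies $\|\nabla F(\hat x)\|^2\le\varepsilon$ with probability at least $3/4$.

Corollary 1 gives a guarantee in expectation.

**Assumptions.** We use the same three assumptions as Allouah et al. (2024).

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded local noise).** For all $i$ and $x$, with $\xi\sim\mathcal D_i$, the vector $\nabla f(x,\xi)$ has mean $\nabla f_i(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

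**Assumption 3 (Bounded heterogeneity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

We fix $\beta_0<1/2$ and assume $\beta\le\beta_0$. The positive constants $c$ and $C$, and those hidden in $\mathcal O$, depend only on $\beta_0$. We set
$$\omega=\tfrac14\big(\tfrac12-\beta_0\big),\qquad \delta=3\nu\sqrt{2/\omega}.$$

## 3 Robust Federated Learning with Audits

**Robust aggregation.** A *median* of a list of vectors is a member $w$ of the list that minimizes the radius of the smallest ball around $w$ holding more than half of the list. It has the following property.

> **(M)** If more than half of the list is within distance $e$ of a point $y$, then the median is within $3e$ of $y$.

Indeed, the minimal radius is at most $2e$, and two majorities intersect.

A *pool* is a group of $s/\hat n$ consecutive rounds in which the server makes the same request, so it yields $s$ reports. A request lists $q\le K$ points. For each point, a client returns the average of $\lfloor K/q\rfloor$ stochastic gradients. The pool's *estimate* at a point is the median of the $s$ replies for that point. A pool is *captured* if more than $\omega s$ of its reports are hijacked.

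We write $\operatorname{clip}_\theta$ for the projection onto the ball of radius $\theta$ around $0$.

> **Algorithm 1: $\mathsf{FedAudit}$**
>
> **Input:** $x_0$, integers $R,H,J,s$, step-size $\eta$, radii $\theta$ and $r$.
>
> Run $\mathsf{Block}(x_0,J)$. **Output** the starting point of a uniformly random step that was not discarded, or $x_0$ if there is none.
>
> $\mathsf{Block}(x,j)$:
> 1. If $j\le H$, open an *anchor* $(x,z)$ of *order* $j$, where $z$ is the median of the estimates of $2^j$ pools at $x$. It stays open until this block returns.
> 2. If $j=0$, apply $\mathsf{Step}$ $R$ times starting from $x$ and return the result.
> 3. Set $y=\mathsf{Block}(\mathsf{Block}(x,j-1),j-1)$.
> 4. Run $\mathsf{Test}(j,h)$ for $h=0,\dots,\min\{j-1,H\}$.
> 5. If all tests pass, return $y$. Otherwise *discard* all steps and anchors in this block and return $x$.
>
> $\mathsf{Step}(x)$:
> 1. Let $m$ be the estimate of one pool at $x$.
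> 2. From the reports $w_1,\dots,w_s$ of a second pool at $x$, form $g=m+\frac1s\sum_l\operatorname{clip}_\theta(w_l-m)$.
> 3. Set $\tilde g=g$. For $h=0,\dots,H$ in this order, project $\tilde g$ onto the ball of radius $3\cdot2^hr$ around the vector $z$ of the open anchor of order $h$.
> 4. Return $x-\eta\,\tilde g/\|\tilde g\|$, or $x$ if $\tilde g=0$.

**Description of the test.** For $0\le h\le H$, define
$$\lambda_h=R\,4^h\,2^{\lfloor\min\{h,H-h\}/2\rfloor},\qquad q_h=\min\{2^H,\;4^h(H+1)\}.$$
A block of level $j$ contains $M=2^{j-h}$ anchors of order $h$. $\mathsf{Test}(j,h)$ sets
$$u=\max\Big\{1,\frac{2^{j+4}}{\lambda_h}\Big\},\qquad q=\min\Big\{q_h,\frac Mu\Big\},\qquad \pi=\frac{qu}M,\qquad P=\Big\lceil\frac{2^{j+8}}\pi\Big\rceil ,$$
and runs $P$ pools. For each pool, it draws $q$ of the $M$ anchors independently and uniformly, and requests gradients at their points. The pool raises an *alarm* if, for some drawn anchor $(x,z)$ not yet discarded, the estimate at $x$ is farther from $z$ than
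$$2^hr\Big(1+\frac{j-1/2}{J}\Big).$$
The test fails if there are at least $\pi P/4$ alarms.

The projections ensure that a step can have a large error only when an anchor of high order is wrong. Such anchors are few, so they are cheap to check. The alarm threshold grows with $j$ so that a borderline anchor cannot pass all the small tests and then cause a large block to be discarded.

## 4 Theoretical Analysis

### 4.1 Sufficient Condition on the Pool Size

Captured pools cannot be prevented. We only ask that the other pools be accurate. Let $\mathcal E$ be the event that, in every uncaptured pool with $q$ points, each estimate is within $\sqrt q\,\delta$ of the gradient of $F$ at its point.

**Lemma 1.** *For a given pool and point, conditionally on the past, the probability that the pool is uncaptured and its error exceeds $\sqrt q\,\delta$ is at most $e^{-2\omega^2s}$. Hence $\mathbb P(\mathcal E)\ge15/16$ if $s\ge\omega^{-2}\ln(4T)$ and at most $T^2$ estimates are formed.*

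### 4.2 Convergence of $\mathsf{FedAudit}$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\alpha\le c/\log_2^3(2K)$. With the parameters of Appendix A.1, Algorithm 1 uses at most $T$ rounds and is $(n,b,a,\varepsilon)$-resilient for*
$$\varepsilon=C\left[\frac{L\Delta}{T}\Big(1+\frac{\ln T}{\hat n}\Big)+\sqrt{\frac{L\Delta\,\nu^2}{\hat nT}}+(\beta+\alpha)\nu^2+\frac{\alpha^2L\Delta}{K^2}\right].$$

The theorem allows every $\hat n\ge1$, and the clients keep no state. The parameters depend on $L,\Delta,\nu,b$ and $a$. Messages in a test carry up to $K$ vectors. Checking the output, and restarting if needed, gives the criterion of Allouah et al. (2024).

**Corollary 1.** *Under the same conditions, a protocol with at most $6T$ rounds in expectation achieves $\mathbb E\|\nabla F(\hat x)\|^2\in\mathcal O(\varepsilon)$.*

### 4.3 A Matching Lower Bound

**Theorem 2.** *Let $\alpha\le1$ and $b\ge6\ln(8T)$. Every $(n,b,a,\varepsilon)$-resilient gradient-based protocol with $T$ rounds satisfies*
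$$\varepsilon\ge c\,\min\Big\{L\Delta,\;(\beta+\alpha)\nu^2+\frac{\alpha^2L\Delta}{K^2}\Big\},$$
*even for $d=1$. The term $\alpha^2L\Delta/K^2$ is incurred already when $\sigma=\zeta=0$. With $\beta\sigma^2/K$ removed from the sum, the bound holds for every $b\ge1$, and for $a\le b$ it is realized by adaptive corruption alone.*

Suppose the clients run local SGD with step-size at most $1/(LK)$, as in $\mathsf{FedRo}$. The same proof then gives $\varepsilon\ge c\,\alpha^2L\Delta$ for every $K$, whatever the server does. The gain of $K^2$ therefore depends on how the local work is used.

### 4.4 Protocols with Loss Values

Now let clients also evaluate $f(\cdot,\xi)$ at two points for each of their $K$ data points.

**Theorem 3.** *In this model, if $\alpha\le c/\ln^2(4T)$, there is a $T$-round protocol with messages of $\mathcal O(d)$ numbers that attains the bound of Theorem 1 without the term $\alpha^2L\Delta/K^2$. Theorem 2 without that term remains valid in this model.*

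## 5 On the Choice of $\hat n$ and $K$

Consider adaptive corruption, so that $a=b\ge1$.

### 5.1 Sample Size Threshold for the Standard Rate

Let $\sigma=\zeta=0$. By Theorem 2, error $\mathcal O(L\Delta/T)$ requires $\hat n\in\Omega\big(b/(K\sqrt T)\big)$. By Theorem 1, it is attained once
$$\hat n\ge C\left(\frac{b}{K\sqrt T}+\frac{b\log^3(2K)}{T}+\ln T\right).$$
For fixed $\beta$, $K$ and $T$, the threshold grows linearly with the population. Under static corruption it does not grow with the population at all.

### 5.2 Number of Reports for a Target Error

Take a target $\varepsilon$ with $C\beta\nu^2\le\varepsilon\le cL\Delta$. Every gradient-based protocol needs
$$\hat nT\ge c\,b\left(\frac{\nu^2}{\varepsilon}+\frac1K\sqrt{\frac{L\Delta}{\varepsilon}}\right).$$
Conversely, a constant multiple of this many reports suffices when $\hat nT\ge Cb\log^3(2K)$ and the usual conditions hold: $\hat n\ge\ln T$, $T\ge CL\Delta/\varepsilon$ and $\hat nT\ge CL\Delta\nu^2/\varepsilon^2$.

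**Diminishing returns.** The term $(\beta+\alpha)\nu^2$ is of order $b\nu^2/\min\{n,\hat nT\}$. A larger sample keeps reducing it until the number of reports reaches the size of the population.

## 6 Conclusion

We determined, up to constants, the error that an adversary who sees the sample can cause in smooth non-convex FL. It includes a term that owes nothing to noise or heterogeneity. Local audits reduce that term quadratically in $K$, and loss values remove it.

Three questions remain open in this work.

- Our matching upper bound needs $\alpha\le c/\log^3(2K)$, and we do not know the answer for larger $\alpha$.
- We do not claim that the two vanishing terms in (1) are optimal among all protocols.
- The lower bound $\beta\sigma^2/K$ uses a Byzantine set that moves. For permanent corruption, we establish it only when another term dominates it, for example when $a=b$ and $\hat nT\le n$.

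# Appendix

## Organization

Appendix A proves Theorem 1, Corollary 1 and the upper bound of Theorem 3. Appendix B proves the two lemmas on subsampling. Appendix C proves the lower bounds. We have not tried to optimize the constants.

## A Convergence Proof

### A.1 Basic definitions and notations

Let $C_1=9000$ and $c_1=\omega/(544C_1)$, and assume $\alpha\le c_1/(32\log_2^3(2K))$. With the convention $1/0=\infty$, put
$$N^*=\min\left\{\frac T{C_1},\ \frac{\omega^2\hat nT}{2C_1\ln(4T)},\ \frac{\sqrt{L\Delta\hat nT}}{\nu}\right\}.$$
The ratio $L\Delta/N^*$ is at most a constant times the first two terms of (1). If $N^*<256$, we output $x_0$ directly, which suffices because $\|\nabla F(x_0)\|^2\le2L\Delta$.

Otherwise, let $R$ be the largest power of two with $R\le\min\{\sqrt{N^*},c_1/\alpha\}$. Let $H$ be the largest integer with $2^H\le\min\{K,\sqrt{N^*}/R\}$. Set
$$J=\log_2R+2H,\qquad N=R2^J=R^24^H,\qquad s=\hat n\Big\lfloor\frac T{C_1N}\Big\rfloor,\qquad \rho=\beta+\alpha+\frac1s,$$
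$$\tau^2=\frac{L\Delta}N+\rho\nu^2,\qquad \eta=\frac\tau L,\qquad \theta=\frac\nu{\sqrt\rho},\qquad r=R\tau+8\sqrt R\,\delta .$$
The algorithm executes $N$ steps, and at most $k:=a/(\omega s)$ pools are captured. The definitions give
$$\tfrac1{16}\min\{N^*,(c_1K/\alpha)^2\}\le N\le N^*,\qquad s\ge\frac{\hat nT}{2C_1N}\ge\frac{\ln(4T)}{\omega^2},\tag{2}$$
$$k\le\frac{2C_1}{\omega}\,\alpha N\le\frac N{272R}=\frac{2^J}{272}.\tag{3}$$
By (2), $\tau^2$ is at most a constant times the expression in (1).

If $H\ge1$, then $2R\le\sqrt{N^*}$, so the maximality of $R$ gives
$$H\ge1\ \Longrightarrow\ R>c_1/(2\alpha).\tag{4}$$
In all cases, therefore, $R\ge\max\{16,(H+1)^3\}$. Since $\log_2R\le2R^{1/3}$, we get $J\le4R^{1/3}$, and so
$$J(H+1)\le4R,\qquad r\ge2J\sqrt{H+1}\,\delta\ge3\delta.\tag{5}$$
In each test, $M/u=\min\{2^j,\lambda_h/16\}/2^h$ is a positive integer. Thus $q$ is an integer in $[1,K]$ and $\pi\le1$.

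The blocks form a complete binary tree, whose $2^J$ *leaves* are the blocks of level $0$. A step or anchor is *retained* while it has not been discarded. An anchor $(x,z)$ of order $h$ is *$j$-wrong* if
$$\|z-\nabla F(x)\|>2^hr\,(1+j/J).$$
At the start of $\mathsf{Test}(j,h)$, consider the retained anchors of order $h$ in the block. Let $W^-$ count those that are $(j-1)$-wrong, and let $W^+\le W^-$ count those that are $j$-wrong. The test is *correct* if
$$\text{it fails}\ \Rightarrow\ \lambda_hW^->2^j,\qquad\qquad \text{it passes}\ \Rightarrow\ \lambda_hW^+\le16\cdot2^j.$$
A block is *sound* if its own tests are correct and its own anchor, if it has one, satisfies $\|z-\nabla F(x)\|\le3\delta$. Let $\Lambda$ be the sum of $2^j$ over all unsound blocks, where $j$ is the level of the block.

Finally, a step at $x$ is *centered* if its vector $m$ satisfies $\|m-\nabla F(x)\|\le\delta$.

### A.2 Skeleton of the proof for Theorem 1

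In a centered step, the error grows only linearly with the number of hijacks.

**Lemma 2.** *Let $m$, with $\|m-\nabla F(x)\|\le\delta$, be determined before a pool of $s'\ge s$ reports at $x$. Suppose $a'$ of these reports are hijacked. Then $g=m+\frac1{s'}\sum_l\operatorname{clip}_\theta(w_l-m)$ satisfies*
$$\|g-\nabla F(x)\|\le Y+2\theta a'/s',$$
*where $\mathbb E[Y^2\mid\text{past}]\le C\rho\nu^2$.*

The anchors and tests cost only a constant factor.

**Lemma 3.** *Algorithm 1 uses at most $C_1N$ pools, and hence at most $T$ rounds.*

Apart from rare bad luck, making a block unsound takes a number of captured pools proportional to its length.

**Lemma 4.** *With probability at least $7/8$, the event $\mathcal E$ holds and $\Lambda\le2^J/68$.*

The damage done by an unsound block is limited by its nearest sound ancestor.

**Lemma 5.** *Suppose $\Lambda\le2^J/68$. At the end of the run, at least $N/2$ steps are retained. The number $W_h$ of retained $J$-wrong anchors of order $h$ is at most $2^{J-1}/\lambda_h$. In particular, $W_H=0$.*

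### A.3 Combining all (proof of Theorem 1)

Let $\mathcal G$ be the event of Lemma 4, and work on $\mathcal G$.

Consider a step from $x$ to $x'$, and write $e=\|\tilde g-\nabla F(x)\|$. If $\tilde g\ne0$, then
$$\big\langle\nabla F(x),\tilde g/\|\tilde g\|\big\rangle\ge\|\tilde g\|-e\ge\|\nabla F(x)\|-2e.$$
By smoothness and $L\eta=\tau$,
$$F(x')\le F(x)-\eta\|\nabla F(x)\|+2\eta e+\eta\tau/2.\tag{6}$$
This also holds when $\tilde g=0$. The retained steps form a path starting at $x_0$, and $\Delta/\eta\le N\tau$. Summing (6) along this path gives
$$\sum_{\text{retained}}\|\nabla F(x)\|\le\tfrac32N\tau+2\sum_{\text{retained}}e.\tag{7}$$

Fix a retained step at $x$. The $H+1$ anchors open during this step are also retained. The point $x$ is within $R2^h\eta$ of the point of the anchor of order $h$, since discarding only returns to an earlier point. The two true gradients therefore differ by at most $R2^h\tau\le2^hr$. If this anchor is not $J$-wrong, its ball contains $\nabla F(x)$. Projecting onto that ball does not increase the error, and leaves an error of at most $6\cdot2^hr$. There are two cases.

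- No open anchor is $J$-wrong. Then $e\le\min\{\|g-\nabla F(x)\|,\,6r\}$.
- The largest order of a $J$-wrong open anchor is $h$. Then $h<H$ by Lemma 5, and the projections of order $h+1,\dots,H$ give $e\le12\cdot2^hr$.

Let $X$ be the sum of $\|g-\nabla F(x)\|$ over all centered steps, retained or not. On $\mathcal E$, at most $k$ steps are not centered. An anchor of order $h$ covers $R2^h$ steps. Hence, by Lemma 5,
$$\sum_{\text{retained}}e\le X+6kr+12r\sum_{h<H}R4^hW_h\le X+6kr+48\,\frac{rN}R\,\mathbf 1_{\{H\ge1\}},\tag{8}$$
where we used $\sum_h2^{-\lfloor\min\{h,H-h\}/2\rfloor}\le8$.

Each term on the right is $\mathcal O(N\tau)$.

- By Lemma 2 and (2), $\mathbb EX\le CN\sqrt\rho\,\nu+4C_1\theta\alpha N\in\mathcal O(N\sqrt\rho\,\nu)$.
- By (3), $kR\le N$, and so $k\sqrt R\le\sqrt{kN}\in\mathcal O(N\sqrt\alpha)$. Thus $kr\in\mathcal O(N\tau+N\sqrt\alpha\,\nu)$.
- If $H\ge1$, then (4) gives $r/R=\tau+8\delta/\sqrt R\in\mathcal O(\tau+\sqrt\alpha\,\nu)$.

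At least $N/2$ steps are retained, so (7) and (8) give $\mathbb E[\|\nabla F(\hat x)\|\mathbf 1_{\mathcal G}]\le C\tau$. By Markov's inequality,
$$\mathbb P\big(\|\nabla F(\hat x)\|>8C\tau\big)\le\tfrac18+\mathbb P(\mathcal G^c)\le\tfrac14 .$$
Together with Lemma 3 and the bound on $\tau^2$, this proves the theorem. ∎

### A.4 Proof of Corollary 1

Assume $N^*\ge256$, since otherwise $x_0$ suffices. A *trial* runs Algorithm 1 and then computes $m$ and $g$ at its output $\hat x$ as in $\mathsf{Step}$, using two pools of $T$ rounds each. We stop and output $\hat x$ if $\|g\|\le C_2\tau$. Otherwise we start a new trial.

These two pools cannot be captured, because $\alpha\le\omega$. By Lemma 1 and (2), the check is centered except with probability $1/(16T^2)$. When it is centered, Lemma 2 gives $\mathbb E\|g-\nabla F(\hat x)\|^2\le C\tau^2$. For a large enough constant $C_2$, each trial therefore stops with conditional probability at least $1/2$.

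We always have $\|\nabla F(\hat x)\|\le\sqrt{2L\Delta}+N\tau\le3T\tau$. So in each trial
$$\mathbb E\big[\|\nabla F(\hat x)\|^2\mathbf 1_{\text{stop}}\big]\le2C_2^2\tau^2+2C\tau^2+\tau^2.$$
There are at most two trials in expectation, each of at most $3T$ rounds. ∎

### A.5 Proof of the lemmas

**Proof of Lemma 3.** We count pools per leaf. Steps use $2R$ pools per leaf, and anchors use $H+1\le R$. There is one $\mathsf{Test}(j,h)$ for every $2^j$ leaves, so it uses at most $257/\pi$ pools per leaf, where
$$\frac1\pi\le1+\frac{\min\{2^j,\lambda_h\}}{2^hq_h}.$$
The number $\lambda_h$ is a power of two between $R4^h$ and $2^J=R4^H$. Hence
$$\sum_{j=1}^J\min\{2^j,\lambda_h\}\le2\lambda_h(1+H-h).$$
Moreover,
$$\frac{\lambda_h}{2^hq_h}\le R\,2^h\,2^{\min\{h,H-h\}/2}\Big(2^{-H}+\frac{4^{-h}}{H+1}\Big)\le R\Big(2^{-(H-h)/2}+\frac{2^{-h/2}}{H+1}\Big).$$
Using (5),
$$\sum_{j,h}\frac1\pi\le J(H+1)+2R\sum_{l\ge0}(l+2)2^{-l/2}\le4R+31R.$$
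The total per leaf is at most $3R+257\cdot35R\le C_1R$. ∎

**Proof of Lemma 4.** At most $C_1N2^H\le T^2$ estimates are formed. By Lemma 1 and (2), $\mathbb P(\mathcal E)\ge15/16$.

Consider one $\mathsf{Test}(j,h)$ and let $\mu=\pi P\ge256\cdot2^j$. Call the test *unlucky* in either of the following cases.

1. $\lambda_hW^-\le2^j$, and at least $\mu/8$ pools draw a retained $(j-1)$-wrong anchor.
2. $\lambda_hW^+>16\cdot2^j$, and at most $3\mu/8$ pools draw a retained $j$-wrong anchor.

The counts $W^\pm$ are fixed when the test starts, and the draws are independent. If $\lambda_hW^-\le2^j$, then $W^-\le u/16$, so a pool draws such an anchor with probability at most $\pi/16$. If $\lambda_hW^+>16\cdot2^j$, then the integer $W^+$ is at least $u$, so a pool draws such an anchor with probability at least $1-e^{-\pi}\ge\pi/2$. By the Chernoff bounds, the test is unlucky with probability at most $e^{-\mu/64}\le e^{-4\cdot2^j}$.

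Let $\Lambda'$ be the sum of $2^j$ over the blocks with an unlucky test. A block of level $j$ runs at most $j$ tests, so
$$\mathbb E\Lambda'\le2^J\sum_{j\ge1}j\,e^{-4\cdot2^j}\le3.4\cdot10^{-4}\cdot2^J.$$
By Markov's inequality, $\Lambda'\le2^J/136$ with probability at least $15/16$.

Now assume $\mathcal E$. By (5), the estimates of an uncaptured pool in $\mathsf{Test}(j,h)$ have error at most
$$\sqrt{q_h}\,\delta\le2^h\sqrt{H+1}\,\delta\le\frac{2^hr}{2J}.$$
Such a pool raises an alarm if it draws a retained $j$-wrong anchor, and only if it draws a retained $(j-1)$-wrong one.

Suppose the test is not unlucky and fewer than $\mu/8$ of its pools are captured. It then has fewer than $\mu/4$ alarms when $\lambda_hW^-\le2^j$, and more than $\mu/4$ alarms when $\lambda_hW^+>16\cdot2^j$. So it is correct.

By (M), an anchor of order $j$ has error at most $3\delta$ unless at least $2^{j-1}$ of its pools are captured. An unsound block of level $j$ with no unlucky test therefore has at least $2^{j-1}$ captured pools in its own anchor and tests. These pools are disjoint for different blocks. By (3),
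$$\Lambda\le2k+\Lambda'\le2^J/68.\qquad∎$$

**Proof of Lemma 5.** Consider a block $v$ of level $j$ at the moment it returns. Let $D(v)$ be the number of its discarded leaves. Let $W_h(v)$ be the number of its retained $j$-wrong anchors of order $h$, including its own. Define
$$\ell(v)=D(v)+\max_h\lambda_hW_h(v).$$
Since $3\delta\le r$, the own anchor of a sound block is not $j$-wrong. In particular, a sound leaf has $\ell(v)=0$.

We claim that a sound block with children $v_1,v_2$ satisfies
$$\ell(v)\le\min\{\ell(v_1)+\ell(v_2),\ 17\cdot2^j\}.\tag{9}$$
Note that in $\mathsf{Test}(j,h)$ we have $W^-=W_h(v_1)+W_h(v_2)$.

- If some test fails, then $\ell(v)=2^j<\lambda_hW^-\le\ell(v_1)+\ell(v_2)$.
- If all tests pass, then $D(v)=D(v_1)+D(v_2)\le2^j$. For each tested order, $W_h(v)=W^+\le\min\{W^-,16\cdot2^j/\lambda_h\}$. For the other orders, $W_h(v)=0$.

This proves (9).

Let $\Lambda(v)$ be the part of $\Lambda$ due to descendants of $v$. We show by induction that $\ell(v)\le34\Lambda(v)$ for every sound $v$. This holds at leaves. If both children are sound, use the first bound in (9). Otherwise $\Lambda(v)\ge2^{j-1}$, and the second bound applies.

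The root is sound because $\Lambda<2^J$. Hence $\ell(\text{root})\le34\Lambda\le2^{J-1}$, which gives both bounds. Finally, $\lambda_H=2^J$ forces $W_H=0$. ∎

### A.6 Proof of the upper bound in Theorem 3

Again assume $N^*\ge256$. Let $J$ be the largest integer with $J2^J\le N^*$. Set $R=J\le\log_2T$, $H=0$ and $N=R2^J\ge N^*/4$. Define $s,\rho,\tau,\eta,\theta,r,k$ by the formulas of Appendix A.1. Then $\tau^2$ is at most a constant times the first three terms of (1), and $k\le2C_1\alpha N/\omega$. For small $c$, the assumption on $\alpha$ gives
$$kR\le N/64,\qquad kR\,\delta\in\mathcal O(N\sqrt\alpha\,\nu).\tag{10}$$

Run Algorithm 1 with the tests of each block of level $j\ge1$ replaced by $2^j$ pools. In these pools, each client reports the average of $f(y,\xi)-f(x,\xi)$ over $K$ data points. The block is discarded if the median of the $2^j$ estimates exceeds $3\delta\eta R2^j$. This uses at most $4N$ pools in total.

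Write the loss difference as an integral of gradients along the segment from $x$ to $y$. By Jensen's inequality, a uniformly chosen client estimates $F(y)-F(x)$ with mean squared error at most $\nu^2\|y-x\|^2$. The proof of Lemma 1 uses only this moment bound. We may therefore include in $\mathcal E$ that each uncaptured pool of this kind has error at most $\delta\|y-x\|\le\delta\eta R2^j$.

Work on $\mathcal E$. Call a leaf sound if its anchor has error at most $3\delta$. Call any other block sound if its median has error at most $3\delta\eta R2^j$. By (M), $\Lambda\le2k\le2^J/32$, so the root is sound.

Let $\Phi(v)$ be the value of $F$ at the output of block $v$ minus its value at the input. A sound block is discarded by its own check only if $F(y)>F(x)$. So it satisfies
$$\Phi(v)\le\min\{\Phi(v_1)+\Phi(v_2),\ 6\delta\eta R2^j\}.$$
Descend from the root, using the first bound while both children are sound and stopping with the second bound otherwise. The blocks where we stop contain at most $2\Lambda\le4k$ leaves. Call the steps of all other leaves *trusted*. Those leaves are sound, and at least $15N/16$ steps are trusted.

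Use $\Phi(\text{root})\ge-\Delta$, and apply (6) to the trusted steps as in Appendix A.3. This gives
$$\sum_{\text{trusted}}\|\nabla F(x)\|\le\tfrac32N\tau+2X+12kr+24kR\delta.$$
By Lemma 2 and (10), the right side has expectation at most $CN\tau$.

Output the starting point of a step chosen uniformly among all $N$ executed steps. Its gradient norm exceeds $8C\tau$ with probability at most $\frac1{16}+\frac1{16}+\frac18=\frac14$. ∎

## B Subsampling

To each sampled client, corrupted or not, we attach the *honest report* that it would have sent. For a request with $q$ points and a uniformly chosen client, Assumptions 2 and 3 give
$$\mathbb E\,w=\nabla F(x),\qquad \mathbb E\|w-\nabla F(x)\|^2\le\zeta^2+\frac{\sigma^2}{\lfloor K/q\rfloor}\le2q\nu^2.$$
For $q=1$ the bound is $\nu^2$.

### B.1 Proof of Lemma 1

Call a report *bad* if its client is in $\mathcal B_t$, or if its honest version is farther than $\nu\sqrt{2q/\omega}$ from $\nabla F(x)$. Condition on everything before the sample of round $t$ is drawn. Client $i$, if sampled, is bad with some probability $p_i$, independently of the other clients. By Markov's inequality, the $p_i$ have mean at most $p:=\beta_0+\omega$.

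Let $Z_t$ be the number of bad reports in the round. For $\lambda\ge0$, Maclaurin's inequality gives
$$\mathbb E\,e^{\lambda Z_t}=\binom n{\hat n}^{-1}\sum_{|S|=\hat n}\ \prod_{i\in S}\big(1+p_i(e^\lambda-1)\big)\le\big(1+p(e^\lambda-1)\big)^{\hat n}.$$
Iterating over the rounds of the pool bounds the moment generating function of the total by that of $\operatorname{Bin}(s,p)$. By Hoeffding's bound, at most $(\beta_0+2\omega)s$ reports are bad, except with probability $e^{-2\omega^2s}$.

In that case, an uncaptured pool has at most $(\beta_0+3\omega)s<s/2$ reports that are bad or hijacked. By (M), its error is at most $3\nu\sqrt{2q/\omega}=\sqrt q\,\delta$. A union bound gives $\mathbb P(\mathcal E^c)\le T^2(4T)^{-2}=1/16$. ∎

### B.2 Proof of Lemma 2

If $\nu=0$, then $g=m=\nabla F(x)$. Otherwise let $V^2=\nu^2+\delta^2$, so that an honest report satisfies $\mathbb E\|w-m\|^2\le V^2$. Let $g^\circ$ be the value of $g$ computed from the honest reports.

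Since $\|y-\operatorname{clip}_\theta(y)\|\le\|y\|^2/\theta$, we have $\|\mathbb Eg^\circ-\nabla F(x)\|\le V^2/\theta$. The honest reports of different rounds are independent, and sampling without replacement does not increase the variance of a mean. Hence $\mathbb E\|g^\circ-\mathbb Eg^\circ\|^2\le V^2/s'$.

Let $B$ be the number of reports from the sets $\mathcal B_t$. Enlarge each such set to exactly $b$ clients. Then $B$ is at most a sum of independent hypergeometric variables, so $\mathbb E(B/s')^2\le\beta^2+\beta/s'\le\rho^2$.

Replacing one report changes $g$ by at most $2\theta/s'$. The claim therefore holds with
$$Y=\frac{V^2}\theta+\|g^\circ-\mathbb Eg^\circ\|+\frac{2\theta B}{s'}.$$
Because $\theta=\nu/\sqrt\rho$ and $1/s'\le\rho$, each of the three terms has second moment $\mathcal O(\rho\nu^2)$. ∎

## C Lower Bounds

We prove Theorem 2 one term at a time, with $d=1$ and $x_0=0$. In each case the adversary imitates a *reference run* whose law does not depend on the instance, and gives up if this would exceed its budget. Terms involving $\alpha$ are trivial for $a=0$, so we assume $a\ge1$ when treating them.

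### C.1 The term $\alpha^2L\Delta/K^2$

Let
$$M=\lceil8K/\alpha\rceil,\qquad g=\frac{\sqrt{L\Delta}}{2M},\qquad w=\frac{4gM}L.$$
For $0\le j<M$, define the disjoint open sets
$$U_j=\bigcup_{l\in\mathbb Z}\big((lM+j)w,\ (lM+j+1)w\big).$$
In instance $j$, every client has exact gradients of the function $F_j$ given by $F_j(0)=0$ and
$$F_j'(x)=-g+L\operatorname{dist}(x,\mathbb R\setminus U_j).$$
This function is $L$-smooth. Over an interval of length $Mw$, its derivative integrates to $-gMw+Lw^2/4=0$, so $F_j$ is periodic. Since $F_j'\ge-g$, we get $F_j(0)-\inf F_j\le gMw=\Delta$.

In the reference run, every gradient evaluation returns $-g$. In instance $j$, the adversary hijacks a client whenever it evaluates a gradient in $U_j$. It then redoes that client's round with the same random choices and with all gradients equal to $-g$. Let $A_j$ be the number of reports in the reference run whose computation evaluates a point of $U_j$. The real run coincides with the reference run whenever $A_j\le a$.

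Each computation meets at most $K$ of the sets, so $\sum_jA_j\le K\hat nT\le Ma/8$. For a uniformly random $j$, we therefore have $A_j>a$ with probability at most $1/8$. The reference output lies in $U_j$ with probability at most $1/M\le1/8$.

Hence, for some $j$, the real output satisfies $|F_j'(\hat x)|=g$ with probability at least $3/4$. As $M\le9K/\alpha$, resilience requires
$$\varepsilon\ge g^2\ge\frac{\alpha^2L\Delta}{324K^2}.$$

For local SGD with step-size at most $1/(LK)$, a local trajectory in the reference run has length at most $g/L<w$. It meets at most two of the sets, so the argument applies with $K$ replaced by $2$.

### C.2 The term $(\beta+\alpha)\nu^2$

We use the two objectives $F_\pm(x)=\frac L2x^2\pm gx$ with $g^2\le L\Delta$. At every $x$, at least one of them satisfies $|F_\pm'(x)|\ge g$. Suppose that under both signs the adversary reproduces a common reference run with probability at least $7/8$. Then for one sign, $|F'_\pm(\hat x)|\ge g$ with probability at least $3/8$, and resilience requires $\varepsilon\ge g^2$.

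**Heterogeneity.** Give $l\ge1$ special clients the loss $\frac L2x^2\pm\frac{gn}lx$, and give all other clients the loss $\frac L2x^2$. Gradients are exact. Assumption 3 holds for $g^2=\min\{L\Delta,\zeta^2l/n\}$. In the reference run, every client has the loss $\frac L2x^2$.

- Take $l=b$, and let every $\mathcal B_t$ be the set of special clients. This gives the term $\beta\zeta^2$.
- If $\alpha n\ge8$, take $l=\lfloor\alpha n/8\rfloor$ and hijack each special client whenever it is sampled. The expected number of hijacks is $\hat nTl/n\le a/8$, so Markov's inequality gives the term $\alpha\zeta^2$. If $\alpha n<8$, then $\alpha<8\beta$, and the previous case covers this term.

**Noise.** Give every client the loss $f(x,\xi)=\frac L2x^2+\xi x$, where $\xi=\pm g/p$ with probability $p$, according to the sign of the instance, and $\xi=0$ otherwise. Assumption 2 holds for $g^2=\min\{L\Delta,p\sigma^2\}$.

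- Take $p=\alpha/(8K)$. Hijack each client that draws a nonzero $\xi$, and redo its round with zeros. The expected number of hijacks is at most $a/8$. This gives the term $\alpha\sigma^2/K$.
- Take $p=\beta/(2K)$. Let $Q_\pm$ be the law of a client's $K$ draws, and let $p_1=1-(1-p)^K$ and $\phi=p_1/(1+p_1)\le\beta/2$. In each round, put each client in $\mathcal B_t$ independently with probability $\phi$. These clients follow the protocol, but with draws from $Q_\mp$ conditioned on not all being zero. The draws used by any client then have law
$$(1-\phi)\big(Q_++Q_--(1-p_1)Q_0\big),$$
where $Q_0$ is the point mass at the zero sequence. This law does not depend on the sign. By the Chernoff bound, some $|\mathcal B_t|$ exceeds $b$ with probability at most $Te^{-b/6}\le1/8$. This gives the term $\beta\sigma^2/K$.

Taking the largest of the five bounds proves Theorem 2. Only the last one uses $b\ge6\ln(8T)$ or a moving Byzantine set. Each of the others controls either a fixed set of $b$ clients or at most $a$ distinct clients.

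The arguments of Appendix C.2 are unchanged if a client sees the whole function $f(\cdot,\xi)$ for each of its $K$ draws. This proves the lower bound in Theorem 3. ∎
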